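# Which Sliding-Window Constraints Are Learnable?

Claude

*Autonomous unpublished manuscript*

## Abstract

Known regret guarantees for linear bandits under exact sliding-window constraints assume that feasible histories can be connected in bounded time. We drop this assumption and give decidable, necessary and sufficient conditions for sublinear regret under every polyhedral window constraint. The answer depends on how the learner may use the horizon $T$. If $T$ is unknown, the optimal regret is either $\widetilde\Theta(\sqrt T)$ or linear. If $T$ is known and the trajectory must remain extendable forever, the regret is either $\widetilde O(T^{3/4})$ or linear, in every dimension and for every window length. Every rational exponent in $[1/2,3/4]$ occurs. If feasibility is required only up to round $T$, strictly more constraints are learnable, each at a polynomial rate, and every rational exponent in $[1/2,1)$ occurs. Learning can be possible even when no stationary history is reachable from any other.

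## 1 Introduction

Temporal constraints often make decisions irreversible. Prices may only fall, doses may only rise, and a rollout that has slowed down may not be allowed to speed up again. Each of these rules is a system of linear inequalities on a few consecutive actions, so it has the form
$$(x_t,\ldots,x_{t+w-1})\in\mathcal C\qquad\text{for all }t$$
for a polytope $\mathcal C$.

Hosseini, Abbasi-Yadkori and Vakili (2026) introduced linear bandits under such exact sliding-window constraints. They showed that convexity and cyclic symmetry do not ensure sublinear regret. They also proved $\widetilde O(\sqrt T)$ regret when a transition diameter $\tau$ or a history-state diameter $D$ is finite. Both diameters are infinite for all three rules above. This leaves a basic question: which constraints can be learned at all, and how fast?

Reachability between stationary histories does not answer it. Require a sequence in $[0,1]$ to be nondecreasing and concave:
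$$0\le x_{t+2}-x_{t+1}\le x_{t+1}-x_t. \tag{1}$$
A learner that repeats an action can never move again. Yet it can start at $0$ with a small velocity and stop if the reward turns out to be decreasing. The minimax regret is $\widetilde\Theta(T^{3/4})$. We show that, among polytopes without dead ends, no learnable constraint has a larger exponent.

Our analysis has three parts. *Geometry* assigns to each inequality an integer order, which measures how much slack it can keep over $T$ rounds. *Reachability* is replaced by an algebraic notion: a root is a stationary action from which every other one can be approached along slow geometric paths. *Planning* starts from a root, moves toward all candidate optima at once, and keeps the ability to brake in each direction.

We make three contributions. **(i)** We characterize learnability for every polyhedral window constraint, under three conventions about the horizon (Theorem 5.2). **(ii)** We give one algorithm that learns every constraint that is learnable with a known horizon (Theorem 6.1). **(iii)** We prove matching lower bounds and show that every rational exponent in the permitted ranges occurs (Theorem 7.1). Table 1 summarizes the results.

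**Table 1.** Learnability of polyhedral constraints. When the condition fails, the regret is linear.

| Policy | Learnable if and only if | Regret | Exponents attained |
|---|---|---|---|
| Horizon-free | every stationary action is a $0$-root | $\widetilde\Theta(\sqrt T)$ | $1/2$ |
| Knows $T$, extendable forever | there is a $0$-root | $\widetilde O(T^{3/4})$ | all rationals in $[1/2,3/4]$ |
| Knows $T$, feasible up to $T$ | there is a $\rho$-root for some $\rho\in[1/2,1)$ | $\widetilde O(T^{(1+\rho)/2})$ | all rationals in $[1/2,1)$ |

## 2 Related Work

**Sliding-window constraints.** The model and the benchmark are due to Hosseini et al. (2026). Their bounds have explicit constants and allow non-polyhedral sets, but need a finite diameter. Our horizon-free policy uses their idea of inserting feasible transitions into rarely switching OFUL (Abbasi-Yadkori et al., 2011).

**Monotone actions.** Chen (2021) and Jia et al. (2021) obtained $\widetilde\Theta(T^{3/4})$ regret for a monotone scalar action and unimodal Lipschitz rewards. Chen also noted that monotonicity obstructs the doubling trick. Jia et al. (2023) obtained the exponents $k/(k+1)$ for parametric demand families. These works fix the constraint and vary the reward class. We fix linear rewards and vary the constraint.

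**Classification of regret rates.** Finite partial-monitoring games have only four possible rates (Bartók et al., 2014). With infinitely many outcomes, every exponent in $[1/2,1]$ occurs (Lattimore, 2022). In those results the feedback determines the rate. Our feedback is that of an ordinary linear bandit.

**Constrained control and parametric optimization.** Spectral tests for controllability of convex processes go back to Aubin et al. (1986); see Kaba and Camlibel (2015) for discrete time. Most systems that we treat are not controllable. Our certificates use linear programming over rational functions, in the spirit of Jeroslow (1973). Our construction of orders resembles facial reduction (Borwein and Wolkowicz, 1981). The statistical part of our algorithm is successive elimination (Even-Dar et al., 2006).

## 3 Problem Formulation

Let $w\ge2$, and let
$$\mathcal C=\Big\{(x_0,\ldots,x_{w-1})\in(\mathbb R^d)^w:\ \sum_{r=0}^{w-1}a_{i,r}^\top x_r\ge b_i,\quad i=1,\ldots,m\Big\}$$
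be bounded. Restrictions on single actions are included among these inequalities. A trajectory is *feasible* if all its windows lie in $\mathcal C$. The stationary feasible set is $\mathcal Z=\{z:(z,\ldots,z)\in\mathcal C\}$. We assume that $\mathcal Z$ has at least two points. Otherwise the problem is trivial: long trajectories do not exist, or all of them have bounded regret.

At round $t$ the learner plays $x_t$ and observes $Y_t=\langle\theta,x_t\rangle+\eta_t$. Here $\|\theta\|_2\le1$ and the noise is conditionally $1$-sub-Gaussian. Our lower bounds use standard Gaussian noise and allow randomized policies. Let $V_T^{\rm off}(\theta)$ be the largest total mean reward of a feasible trajectory of length $T$, and define
$$\operatorname{Reg}_\pi(T;\theta)=V_T^{\rm off}(\theta)-\mathbb E\sum_{t=1}^T\langle\theta,x_t\rangle .$$

We distinguish three classes of policies.

- An *admissible* policy knows $T$ and produces a feasible $x_{1:T}$. This is the model of Hosseini et al. (2026). Its minimax regret is $\mathfrak R_T$.
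- A *viable* policy knows $T$ and produces a prefix of an infinite feasible trajectory. Its minimax regret is $\mathfrak R_T^{\rm via}\ge\mathfrak R_T$.
- A *horizon-free* policy does not know $T$ and produces an infinite feasible trajectory.

The polytope is fixed and $T$ is large. Implicit constants may depend on $\mathcal C$, but not on $T$, $\theta$ or the trajectory.

Write $\nabla x_t=x_t-x_{t+1}$ and $a_i(\varepsilon)=\sum_r a_{i,r}(1-\varepsilon)^r$. The slack of inequality $i$ along a trajectory is the sequence
$$\mu_i=a_i(\nabla)^\top x-b_i .$$
Let $I$ be the set of inequalities that hold with equality on every stationary feasible window. Fix $z^\circ$ in the relative interior of $\mathcal Z$, so that all inequalities outside $I$ are strict at $z^\circ$. Put $E=\operatorname{span}(\mathcal Z-\mathcal Z)$ and $h(\theta)=\max_{z\in\mathcal Z}\langle\theta,z\rangle$. For $i\in I$ we have $a_i(0)\perp E$ and $\mu_i=a_i(\nabla)^\top(x-z^\circ)$.

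## 4 Geometry: The Order of an Inequality

For polytopes, stationary play is nearly optimal without any symmetry.

**Lemma 4.1.** *The mean of any $\ell$ consecutive actions of a feasible trajectory is within $O(1/\ell)$ of $\mathcal Z$. Consequently $V_T^{\rm off}(\theta)=Th(\theta)+O(1)$, and $\sum_t\mu_i(t)=O(1)$ for $i\in I$.*

Inequalities in $I$ therefore have a bounded supply of slack. The next result determines how much of it can be used in the middle of the horizon.

**Theorem 4.2.** *There are orders $k_i\in\{0,1,2,\ldots\}\cup\{\infty\}$, computable by finitely many linear programs, with $k_i=0$ exactly for $i\notin I$, such that the following hold.*

*(a) Fix an integer $0\le k\le k_i$ and $0<\alpha<\beta<1$. Every feasible $x_{1:T}$ satisfies $\sum_{\alpha T\le t\le\beta T}\mu_i(t)=O(T^{1-k})$.*

*(b) Some feasible $x^\circ_{1:T}$ has $\mu_i(t)=\Omega(T^{-k_i})$ for all $t$ and all $i$ of finite order.*

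The proofs are in Appendix B. On $[0,1]$, for example, monotonicity has order one and concavity has order two.

## 5 Reachability: Roots and Irreversible Potentials

### 5.1 The Learnability Criterion

Consider the geometric path $x_t=z-(1-\varepsilon)^tv$, which runs from $z-v$ to $z\in\mathcal Z$. Its slack in inequality $i\in I$ is $-(1-\varepsilon)^ta_i(\varepsilon)^\top v$. We ask that this be nonnegative for small $\varepsilon$, or small enough to be covered by the slack of $x^\circ$.

**Definition 5.1.** Let $\rho\in[0,1)$. The cone $K_\rho$ consists of the values $v(0)$ of the polynomial vectors $v(\varepsilon)$ such that, for each $i\in I$, the polynomial $a_i(\varepsilon)^\top v(\varepsilon)$ satisfies one of the following:

- it is nonpositive for all small $\varepsilon>0$;
- $\rho>0$, $k_i<\infty$, and it vanishes at $0$ to order at least $k_i/\rho$.

A point $z_0\in\mathcal Z$ is a *$\rho$-root* if $\mathcal Z-z_0\subseteq K_\rho$.

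The cones grow with $\rho$, so a $0$-root is a $\rho$-root for every $\rho$.

**Theorem 5.2.** *Every polytope $\mathcal C$ as in Section 3 satisfies $\mathfrak R_T=\Omega(\sqrt T)$ and the following.*

*(i) If every point of $\mathcal Z$ is a $0$-root, some horizon-free policy has regret $\widetilde O(\sqrt T)$. Otherwise every horizon-free policy has linear regret for some fixed $\theta$.*

*(ii) If there is a $0$-root, then $\mathfrak R_T^{\rm via}=O(T^{3/4}\log^2T)$. Otherwise $\mathfrak R_T^{\rm via}=\Theta(T)$.*

*(iii) If there is a $\rho$-root with $\rho\in[1/2,1)$, then $\mathfrak R_T=O(T^{(1+\rho)/2}\log^2T)$. If there is none for any such $\rho$, then $\mathfrak R_T=\Theta(T)$.*

*For rational data, all three conditions are decidable.*

Say that $\mathcal C$ has *no dead ends* if every feasible window can be continued by one more action.

**Corollary 5.3.** *If $\mathcal C$ has no dead ends, then $\mathfrak R_T$ is either $\widetilde O(T^{3/4})$ or $\Theta(T)$. If $\mathcal C$ is invariant under cyclic shifts, then $\mathfrak R_T$ is either $\widetilde\Theta(\sqrt T)$ or $\Theta(T)$.*

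As an illustration, require $x_{t+1}\ge x_t$ coordinatewise on a full-dimensional polytope $\mathcal X$. There are no dead ends and $K_0=\mathbb R^d_+$. So learning is possible exactly when $\mathcal X$ has a least element, and it requires knowledge of $T$. In contrast, the constraint $x_t/2\le x_{t+1}\le2x_t$ on $[0,1]$ has $I=\varnothing$. It has horizon-free regret $\widetilde O(\sqrt T)$, although $\tau=\infty$.

### 5.2 Why a Root Is Necessary

A direction outside the cones is blocked by a linear potential that the learner can barely increase.

**Proposition 5.4.** *Let $v\in E$. In each case below there is a polynomial vector $c$ with $\langle c(0),v\rangle>0$ such that $\xi=c(\nabla)^\top x$ has the stated property.*

*(a) If $v\notin K_0$, then $\xi$ is nonincreasing along every infinite feasible trajectory.*

*(b) If $v\notin\bigcup_{\rho<1}K_\rho$, then for some constant $\beta>0$, every feasible $x_{1:T}$ satisfies $\xi_{t+1}\le\xi_t+O(1/T)$ for $t\le\beta T$.*

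Without a root, no action maximizes all these potentials at once. The learner must give up on one of them before it has collected much information. Appendix C proves the results of this section, using Theorem 6.1 for the upper bounds in (ii) and (iii).

## 6 Planning: Cruise, Probe and Brake

Let $z_0$ be a $\rho$-root with $\rho\in[1/2,1)$, and let $z_1,\ldots,z_J$ be the vertices of $\mathcal Z$. Choose polynomial vectors $v_j$ as in Definition 5.1 with $v_j(0)=z_j-z_0$. Set
$$L=\log T,\qquad \gamma=1/L,\qquad s_0=\lceil T^\rho\rceil,\qquad n=\sqrt{Ts_0},\qquad \delta=Ls_0/n=Ln/T .$$
Index round $t$ by the clock $s=s_0+t-1$. The learner plays
$$x_s=\delta x_s^\circ+(1-\delta)\Big(z_0+\sum_{j=1}^Jv_j(\nabla)f_j(s)\Big),\qquad f_j(s)=\int_0^su_j . \tag{2}$$
Thus $f_j$ is the weight moved from the root to vertex $j$, and $u_j$ is its velocity. Three operations determine the velocities. They use a small constant $\zeta>0$.

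**Cruise.** Every $u_j$ is initially the gamma density
$$u(s)=\frac{(s/n)^{-\gamma}e^{-s/n}}{n\,\Gamma(1-\gamma)} .$$
This is of order $1/n$ on $[1,n]$. The factor $s^{-\gamma}$ keeps its derivatives away from zero at every time scale, which leaves room for the other two operations.

**Probe at scale $\ell$.** Add $\zeta\gamma(\ell/n)\psi_j(s/\ell)$ to $f_j$. To choose $\psi_j$, fix in advance $J(d+1)$ nonzero smooth bumps with disjoint supports in $(1,2)$, and allot $d+1$ of them to each vertex. Take a combination of the bumps of vertex $j$, with a unit coefficient vector, such that
$$\sum_s\psi_j(s/\ell)\,\tilde x_s=0. \tag{3}$$
Here $\tilde x_s$ is the action that would be played without any probes at scale $\ell$. Since (3) is a system of $d$ homogeneous equations, a solution exists.

**Brake at scale $\ell$.** Multiply $u_j$ by $1-\chi(s/\ell)(1-e^{-\zeta\gamma s/\ell})$. Here $\chi$ is a fixed smooth function with values in $[0,1]$, equal to $0$ on $(-\infty,3]$ and to $1$ on $[4,\infty)$.

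**Algorithm 1.** All vertices start active. The stages are $\ell=s_0,4s_0,16s_0,\ldots$, ending with the first value $\ell_*\ge n^{8/9}$. At stage $\ell$:

1. Probe every active vertex at scale $\ell$.
2. At clock $2\ell$, compute for each active $j$
$$\hat r_j=\frac{\sum_s\psi_j(s/\ell)Y_s}{(1-\delta)\,\zeta\gamma(\ell/n)\sum_s\psi_j(s/\ell)^2}.$$
Put $\epsilon_\ell=CL^{3/2}n\ell^{-3/2}$ for a large constant $C$.
3. If $\ell<\ell_*$, brake and deactivate every $j$ whose estimate is more than $2\epsilon_\ell$ below the largest.
4. If $\ell=\ell_*$, select a vertex with the largest estimate and brake all other active vertices. For the selected vertex, use the convex combination of its braked and unbraked velocities that makes $\sum_jf_j(\infty)=1$.

**Theorem 6.1.** *Algorithm 1 is admissible and has regret $O(T^{(1+\rho)/2}\log^2T)$. If $z_0$ is a $0$-root, take the $v_j$ from the definition of $K_0$, and use $\rho=1/2$ and $x^\circ\equiv z^\circ$. The algorithm is then viable and has regret $O(T^{3/4}\log^2T)$.*

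The proof is in Appendix D.

## 7 Rates: Every Rational Exponent Occurs

**Theorem 7.1.**

*(a) Constraint (1) has no dead ends and has $\mathfrak R_T=\widetilde\Theta(T^{3/4})$.*

*(b) For every rational $\beta\in[1/2,3/4]$, some polytope with $d\le2$ has both $\mathfrak R_T$ and $\mathfrak R_T^{\rm via}$ of order $\widetilde\Theta(T^\beta)$.*

*(c) For every rational $\rho\in[1/2,1)$, some polytope with $d=3$ has a $\rho$-root, $\mathfrak R_T=\widetilde\Theta(T^{(1+\rho)/2})$, and $\mathfrak R_T^{\rm via}=\Theta(T)$.*

The constructions are in Appendix E. Parts (a) and (c) show that the exponents in Theorem 5.2 cannot be improved. Part (c) also shows that the gap in Corollary 5.3 disappears when dead ends are allowed.

## 8 Conclusion

A polyhedral window constraint is learnable exactly when it has a root. Finite diameter is a special case of the strongest situation, in which every stationary action is a $0$-root. Outside that situation the learner must know the horizon, and it may have to build up momentum before it knows where to go. If the trajectory must remain extendable, a learnable constraint costs at most $\widetilde O(T^{3/4})$.

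# Supplementary Materials

## A Limitations and Extensions

Our results concern the dependence on $T$ for a fixed polytope. The constants can be large, and Algorithm 1 enumerates the vertices of $\mathcal Z$. The learnability criteria are exact for every polytope, but the upper bounds in Theorem 5.2(ii) and (iii) are sharp only in the worst case. We do not determine the exponent of each individual polytope, or whether it can be irrational. Curved constraint sets are not covered.

## B Proofs for Section 4: Geometry

We use summation by parts in the following form. Let $\psi$ be smooth with compact support in $(\alpha,\beta)$, where $0<\alpha<\beta<1$. For fixed $e\ge0$ and any sequence $g$,
$$\Big|\sum_t\psi(t/T)\nabla^eg_t\Big|=O(T^{-e})\sum_{\alpha T\le t\le\beta T}|g_t| . \tag{4}$$

### B.1 Proof of Lemma 4.1

Let $\bar x$ be the mean of the block. Actions are bounded, so the total slack of inequality $i$ over the windows inside the block is $\ell(a_i(0)^\top\bar x-b_i)+O(1)$. Hence $a_i(0)^\top\bar x\ge b_i-O(1/\ell)$ for all $i$.

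By Hoffman (1952), the distance to a nonempty polyhedron is at most a constant times the largest violation of its inequalities. So $\bar x$ is within $O(1/\ell)$ of $\mathcal Z$. This gives the formula for $V_T^{\rm off}$. For $i\in I$ it also gives $a_i(0)^\top\bar x-b_i=O(1/\ell)$, which bounds the total slack. ∎

### B.2 Proof of Theorem 4.2

**Construction.** Set $k_i=0$ for $i\notin I$. At step $k\ge1$, let $I_k$ be the set of inequalities with no order yet. For a polynomial vector $u$, let $L_{i,e}(u)$ be the coefficient of $\varepsilon^e$ in $a_i^\top u$. Call $u$ a *$k$-direction* if
$$L_{i,e}(u)=0\quad\text{for all $i$ and all }e<\min(k_i,k),\qquad L_{i,k}(u)\ge0\quad\text{for }i\in I_k .$$
Here $\min(k_i,k)$ means $k$ for $i\in I_k$.

Assign $k_i=k$ to each $i\in I_k$ for which some $k$-direction has $L_{i,k}>0$. Only the coefficients of $u$ up to degree $k$ matter, so this is a linear program. Inequalities that are never assigned have order $\infty$.

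**Termination.** Let $B=d(w-1)$. Suppose an order is assigned at step $k$, the previous assignment was at step $k'\ge0$, and $k>k'+B$. Let $A$ be the polynomial matrix with rows $a_i^\top$, $i\in I_k$. Some $u$ satisfies $Au=\varepsilon^kg$, where $g(0)\ge0$ and $g(0)\ne0$.

A nonzero minor of $A$ of maximal size is a constant multiple of $\varepsilon^bq(\varepsilon)$, with $b\le B$ and $q(0)=1$. By Cramer's rule, $Au'=\varepsilon^bqg$ for some polynomial vector $u'$. Then $\varepsilon^{k'+B-b}u'$ is a $(k'+B)$-direction that causes an assignment, a contradiction. So all finite orders are at most $mB$.

**Part (a).** We induct on $k$. The case $k=0$ is boundedness, and $k=1$ is Lemma 4.1. Assume the claim up to $k\ge1$, and let $k_{i_0}>k$. Every $k$-direction has $L_{i_0,k}\le0$. Farkas' lemma gives $\lambda_i\ge0$ with $\lambda_{i_0}\ge1$, and reals $\omega_{i,e}$, such that
$$\sum_{i\in I_k}\lambda_iL_{i,k}+\sum_{i\in I}\ \sum_{e<\min(k_i,k)}\omega_{i,e}L_{i,e}=0 .$$
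This holds for every $u$. Hence $\sum\lambda_ia_i+\sum\omega_{i,e}\varepsilon^{k-e}a_i=\varepsilon^{k+1}g$ for a polynomial vector $g$. Applying this identity to $x-z^\circ$ gives
$$\sum_i\lambda_i\mu_i=\nabla^{k+1}g(\nabla)^\top(x-z^\circ)-\sum_{i,e}\omega_{i,e}\nabla^{k-e}\mu_i .$$
Sum against $\psi(t/T)$, where $\psi\ge0$ is supported in $(0,1)$ and is at least $1$ on $[\alpha,\beta]$. By (4), the first term contributes $O(T^{-k})$. Since $e+1\le\min(k_i,k)$, the induction hypothesis bounds each other term by $O(T^{e-k}\cdot T^{-e})$. This proves (a) for $k+1$.

**Part (b).** By adding $k$-directions, choose one, $u_k$, with $L_{i,k}(u_k)>0$ for all $i$ of order $k$. Let $P_k(t)=(-1)^k\binom tk$, so that $\nabla P_k=P_{k-1}$ and $P_0=1$. Put $x^{(k)}=T^{-k}u_k(\nabla)P_k$. Then
$$a_i(\nabla)^\top x^{(k)}=T^{-k}\sum_{e\le k}L_{i,e}(u_k)P_{k-e}.$$
On $[1,T]$ this is zero if $k_i>k$, a positive constant times $T^{-k}$ if $k_i=k$, and $O(T^{-k_i})$ if $k_i<k$. For a small constant $\eta>0$, the trajectory $x^\circ=z^\circ+\sum_{k=1}^{mB}\eta^kx^{(k)}$ therefore has the required slacks. Its slack is zero in every inequality of infinite order. ∎

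## C Proofs for Section 5: Reachability

Let $K_*=\bigcup_{\rho<1}K_\rho$. Equivalently, $K_*$ is defined by requiring vanishing to order $k_i+1$ in the second option of Definition 5.1. To treat both cases together, let $(K,\bar k_i)$ denote either $(K_0,\infty)$ or $(K_*,k_i)$, and put $\varepsilon^\infty=0$.

### C.1 Proof of Proposition 5.4

**Lemma C.1.** *If $v\in E\setminus K$, there are $k\ge1$, numbers $y_{i,e}\ge0$ and a polynomial vector $c$ such that $\langle c(0),v\rangle>0$ and*
$$\sum_{i\in I}\sum_{e=0}^{k-1}y_{i,e}\,\varepsilon^ea_i(\varepsilon)=\varepsilon^kc(\varepsilon),\qquad y_{i,e}=0\ \text{ unless }\ k-e\le\bar k_i . \tag{5}$$

*Proof.* Let $\mathbf e_i$ be the standard basis of $\mathbb R^I$, and put $\tilde a_i=(a_i,-\varepsilon^{\bar k_i}\mathbf e_i)$. Define the cone
$$Q(\varepsilon)=\{p\in\mathbb R^d\times\mathbb R^I:\ \tilde a_i(\varepsilon)^\top p\le0\text{ for all }i\in I\}.$$
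Write $(v,0)=p(\varepsilon)+q(\varepsilon)$, where $p(\varepsilon)$ is the Euclidean projection onto $Q(\varepsilon)$. Then $q=\sum_{i\in B}y_i\tilde a_i$ with $y_i>0$, where the vectors $\tilde a_i$, $i\in B$, are linearly independent and orthogonal to $p$.

Some set $B$ occurs along a sequence $\varepsilon\downarrow0$. For this $B$, the normal equations express $y,p,q$ as rational functions of $\varepsilon$. A rational function has constant sign for small $\varepsilon>0$, so these formulas give the projection for all small $\varepsilon$. Both $p$ and $q$ are bounded, so neither has a pole at $0$.

Suppose $q(0)=0$. Multiply $p$ by a common denominator with value $1$ at $0$. This gives polynomials $(v(\varepsilon),r(\varepsilon))$ with $v(0)=v$, $r(0)=0$ and $a_i^\top v(\varepsilon)\le\varepsilon^{\bar k_i}r_i(\varepsilon)$. Then $v\in K$, a contradiction. Hence $\langle q(0),(v,0)\rangle=\|q(0)\|^2>0$.

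Now multiply the $y_i$ by their common denominator $\varepsilon^kg(\varepsilon)$, where $g(0)=1$, and set $y_i=0$ for $i\notin B$. They become polynomials, nonnegative for small $\varepsilon>0$, with $\sum y_i\tilde a_i=\varepsilon^kgq$. The first block reads $\sum y_ia_i=\varepsilon^kc$ with $\langle c(0),v\rangle>0$. The second block says that $\varepsilon^k$ divides $\varepsilon^{\bar k_i}y_i$.

Multiply once more by $\sum_{e=0}^k(M\varepsilon)^e$. The lowest nonzero coefficient of each $y_i$ is positive. So for large $M$, all its coefficients of degree below $k$ become nonnegative. The divisibility and $c(0)$ are unchanged.

Finally, delete from each $y_i$ the terms of degree at least $k$. This changes $c(0)$ by a combination of the vectors $a_i(0)$, which are orthogonal to $v$. Since $c\ne0$, we must have $k\ge1$. ∎

*Proof of Proposition 5.4.* Put $\nu_e=\sum_iy_{i,e}\mu_i\ge0$. For $0\le e\le k$, define
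$$G_e=\nabla^{k-e}\xi-\sum_{e\le e'<k}\nabla^{e'-e}\nu_{e'} .$$
By (5), $G_0=0$. Also $G_k=\xi$ and
$$\nabla G_e=G_{e-1}+\nu_{e-1}\ge G_{e-1}. \tag{6}$$

(a) We show by induction that $G_e\ge0$ for $e<k$. If $G_{e-1}\ge0$, then $G_e$ is nonincreasing by (6). Its Cesàro means tend to zero, because it is a combination of differences of bounded sequences and of the summable sequences $\mu_i$. Hence $G_e\ge0$. Now (6) gives $\nabla\xi\ge0$.

(b) We show by induction that, for $e<k$,
$$G_e(t)\ge-O(T^{e-k})\qquad\text{for }t\le2^{-e-1}T .$$
Assume this for $e-1$. By (6), $G_e(t)\ge G_e(t')-O(T^{e-k})$ whenever $t\le t'\le2^{-e}T$. Average over $t'$ with weights proportional to $\psi(t'/T)$, where $\psi\ge0$ is a bump supported in $(2^{-e-1},2^{-e})$.

By (4), the average of $\nabla^{k-e}\xi$ is $O(T^{e-k})$. By (5), $\nu_{e'}$ involves only inequalities of order at least $k-e'$. So (4) and Theorem 4.2(a) bound the average of $\nabla^{e'-e}\nu_{e'}$ by $O(T^{e-e'}T^{e'-k})=O(T^{e-k})$. This completes the induction. Now (6) gives $\nabla\xi_t\ge-O(1/T)$ for $t\le2^{-k}T$. ∎

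### C.2 Proof of Theorem 5.2

**Lemma C.2.** *Suppose the noise is standard Gaussian, the event $A$ is determined by $x_{1:\ell}$, and $\sum_{t\le\ell}\langle\theta'-\theta,x_t\rangle^2\le B$ on $A$. Then $\mathbb P_\theta(A)\ge e^{-B}\mathbb P_{\theta'}(A)^2$.*

*Proof.* Let $g_t=\langle\theta'-\theta,x_t\rangle$. Under $\mathbb P_\theta$, the squared likelihood ratio is $\exp\big(\sum(2g_t\eta_t-2g_t^2)\big)\exp\big(\sum g_t^2\big)$. The first factor has mean one, and the second is at most $e^B$ on $A$. Apply Cauchy–Schwarz. ∎

**Lemma C.3.** *Suppose $\mathcal Z-\mathcal Z\subseteq K_0$, and let $\mathcal Z_\delta=(1-\delta)\mathcal Z+\delta z^\circ$ with $0<\delta\le1$. The stationary histories of any two points of $\mathcal Z_\delta$ are joined by a feasible transition of length $O(1/\delta)$.*

*Proof.* The cone $K_0$ contains $E$. Take a basis of $E$ together with the negative of its sum. Let $v_j(\varepsilon)$ be polynomial vectors witnessing that these lie in $K_0$. For small $\varepsilon$ there are weights $\beta_j(\varepsilon)\to1$ such that $\sum_j\beta_jv_j(\varepsilon)\perp E$.

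This sum vanishes for all small $\varepsilon$. Otherwise a normalized limit gives a unit vector $v\perp E$ with $a_i(0)^\top v\le0$ for all $i\in I$. Then $z^\circ-\eta v\in\mathcal Z$ for small $\eta>0$, which is impossible.

Since each $a_i^\top v_j$ is nonpositive for small $\varepsilon$, all of them vanish identically. We thus obtain a polynomial family of linear maps $V(\varepsilon):E\to\mathbb R^d$ with $V(0)=\mathrm{id}$ and $a_i^\top V=0$ for $i\in I$.

Let $z_t$ move along a segment of $\mathcal Z_\delta$ in steps of size at most $\eta\delta$, and be constant before and after. Play $x=z^\circ+V(\nabla)(z-z^\circ)$. Inequalities in $I$ hold with equality. The others have slack $\Omega(\delta)-O(\eta\delta)$, which is positive for a small constant $\eta$. Finally, $x_t=z_t$ wherever $z$ is locally constant. ∎

*Proof of Theorem 5.2.* By Lemma 4.1, the regret relative to $h(\theta)$ on any block of rounds is at least $-O(1)$ on every path. To prove a lower bound, it therefore suffices to exhibit a loss on one block and one event.

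**The $\sqrt T$ lower bound.** Take a unit vector $v\in E$. Under $\mathbb P_0$, the average of $\langle v,x_t\rangle$ lies on a given side of the midpoint of $\langle v,\mathcal Z\rangle$ with probability at least $1/2$. Apply Lemma C.2 with the choice of $\theta=\pm v/\sqrt T$ for which this side is the worse one.

**Parts (ii) and (iii).** The upper bounds are Theorem 6.1. Suppose there is no root of the relevant kind. For every $z\in\mathcal Z$, Proposition 5.4 gives a potential whose vector $c(0)$ is not maximized over $\mathcal Z$ at $z$.

By compactness, there are finitely many potentials $\xi^1,\ldots,\xi^N$, scaled so that $\theta_j=c^j(0)$ has unit norm, and a constant $\Delta>0$ with the following property. Every $z\in\mathcal Z$ satisfies $\langle\theta_j,z\rangle\le h(\theta_j)-3\Delta$ for some $j$. By telescoping,
$$\sum_{t\le\ell}\xi_t^j=\sum_{t\le\ell}\langle\theta_j,x_t\rangle+O(1). \tag{7}$$
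For a large constant $\ell$, (7) and Lemma 4.1 show that one of the events
$$A_j=\Big\{\min_{t\le\ell}\xi^j_t\le h(\theta_j)-2\Delta\Big\}$$
must occur. Choose $j$ with $\mathbb P_0(A_j)\ge1/N$. This event depends on boundedly many actions, so $\mathbb P_{\theta_j}(A_j)=\Omega(1)$ by Lemma C.2.

On $A_j$, Proposition 5.4 gives $\xi_t^j\le h(\theta_j)-\Delta$ for $\ell\le t\le\beta'T$, where $\beta'>0$ is a constant. By (7), the regret in the first $\beta'T$ rounds is at least $\Delta\beta'T-O(1)$.

**Part (i), upper bound.** On a bounded action set, rarely switching OFUL has regret $\widetilde O(d\sqrt n)$ over $n$ rounds and changes its action $O(d\log n)$ times (Abbasi-Yadkori et al., 2011). In epoch $j$, run it on $\mathcal Z_\delta$ for $2^j$ rounds with $\delta=2^{-j/2}$. Insert a transition from Lemma C.3 at each change of action, including between epochs. Learning, shrinking $\mathcal Z$ and the transitions each cost $\widetilde O(2^{j/2})$. Summing over epochs gives $\widetilde O(\sqrt T)$.

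**Part (i), lower bound.** If $\mathcal Z-\mathcal Z\not\subseteq K_0$, Proposition 5.4(a) gives a nonincreasing $\xi$ whose unit vector $\theta=c(0)$ is not constant on $\mathcal Z$. Let $\bar h$ be the midpoint of $\langle\theta,\mathcal Z\rangle$.

If $\mathbb P_\theta(\xi_t\le\bar h)>0$ for some $t$, then monotonicity and (7) give linear regret under $\theta$. Otherwise Lemma C.2 shows that, $\mathbb P_{-\theta}$-almost surely, $\xi_t>\bar h$ for all $t$. Then (7) gives linear regret under $-\theta$.

**Decidability.** The proof of Lemma C.1 shows that $v\in K$ whenever $\operatorname{dist}((v,0),Q(\varepsilon))\to0$. The converse follows by taking $r_i=M\varepsilon$ with $M$ large. Once the orders are computed, each condition is therefore a first-order sentence over the reals. Such sentences are decidable (Tarski, 1951). ∎

### C.3 Proof of Corollary 5.3

Without dead ends every admissible policy is viable, so Theorem 5.2(ii) applies.

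Now suppose $\mathcal C$ is cyclically invariant. The average of the shifts of a feasible window is stationary, so each inequality in $I$ is an equality on all of $\mathcal C$. Let $U$ be the space of vectors orthogonal to every $a_{i,r}$ with $i\in I$. If $E\subseteq U$, constant polynomials show that $E\subseteq K_0$, and Theorem 5.2(i) applies.

Otherwise choose a unit vector $\theta\perp U$ that is not constant on $\mathcal Z$. The windows $(x_t,x_{t+1},\ldots,x_{t+w-1})$ and $(x_{t+w},x_{t+1},\ldots,x_{t+w-1})$ lie in $\mathcal C$, as do all their shifts. Subtracting the equalities gives $x_{t+w}-x_t\in U$. So $\langle\theta,x_t\rangle$ is periodic and is determined by the first $w$ actions. Compare its period average with the midpoint of $\langle\theta,\mathcal Z\rangle$ and apply Lemma C.2. The regret is linear under $\theta$ or under $-\theta$. ∎

## D Proofs for Section 6: Planning

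Let $N\ge w$ bound the degrees of all $v_j$ and all $a_i^\top v_j$. For a velocity $u$, write $U_b=(-1)^bu^{(b)}$. Call $u$ *tame* if, for $s\ge s_0$,
$$0\le U_0\le\frac Mn e^{-s/n},\qquad 0\le U_{b+1}\le\frac M{s_0}U_b\quad(0\le b<N),$$
where $M$ is a large constant depending only on $N$. Convex combinations of tame velocities are tame.

**Lemma D.1.** *Let $\zeta$ be a sufficiently small constant. Start from the cruising velocity, probe at the stages up to $\ell\le\ell_*$, and optionally brake at scale $\ell$. The resulting velocity is tame. Its integral is $1$ without the brake and $O(L\ell/n)$ with it.*

*Proof.* First consider $As^{-\gamma}e^{-rs}$ with $A>0$ and $0<r\le2/s_0$. Its function $U_b$ is a positive combination of the terms $s^{-\gamma-j}e^{-rs}$, $j\le b$. Differentiating termwise, and separately keeping only the term $j=b$, gives
$$0\le U_{b+1}\le\Big(\frac{b+1}s+r\Big)U_b,\qquad U_b\ge\gamma s^{-b}U_0 .$$
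Also $(n/s)^\gamma\le n^\gamma=O(1)$ for $s\ge1$. So the cruising velocity is tame. The same inequalities cover the braked velocity on $[4\ell,\infty)$, where $r=1/n+\zeta\gamma/\ell$.

Since $\ell_*\le\max(s_0,4n^{8/9})$, we have $L\ell_*/n\to0$. For every stage $\ell$, the cruising velocity therefore satisfies, on $[\ell,4\ell]$,
$$\Omega(\gamma\ell^{-b}/n)\le U_b\le O(\ell^{-b}/n),\qquad b\le N .$$
A probe changes its $b$th derivative by $O(\zeta\gamma\ell^{-b}/n)$ on $[\ell,2\ell]$. A brake does the same on $[3\ell,4\ell]$, because $y\mapsto\chi(y)(1-e^{-\zeta\gamma y})$ has $C^N$ norm $O(\zeta\gamma)$ on $[3,4]$. For small $\zeta$, each $U_b$ changes by a factor in $[1/2,3/2]$. This proves tameness.

Probes do not change the integral. With a brake, the integral is $O(\ell/n)$ up to $4\ell$. Beyond $4\ell$ it is at most $O(1/n)\int_0^\infty e^{-\zeta\gamma s/\ell}\,ds=O(L\ell/n)$. ∎

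**Lemma D.2.** *Algorithm 1 is well defined and feasible on every sample path. In the $0$-root variant, (2) is feasible forever.*

*Proof.* The action at clock $s$ uses $f_j$ only on $[s,s+N]$. Decisions made at clock $2\ell$, including the choice of the next probes, change $f_j$ only beyond $3\ell$. So the policy is causal. All braked integrals are $o(1)$, so the convex combination in step 4 exists.

Every $u_j$ is tame. In particular the $f_j$ are nonnegative and nondecreasing, and $\sum_jf_j\le1$. Hence
$$\bar z_s:=z_0+\sum_jf_j(s)(z_j-z_0)\in\mathcal Z .$$
Let $S_e$ be a sum of $e$ independent uniform variables on $[0,1]$. Then $-\nabla^ef_j(s)=\mathbb E\,U_{e-1}(s+S_e)$ for $1\le e\le N$. Since $U_{e-1}$ is nonincreasing,
$$0\le-\nabla^{e+1}f_j\le\frac M{s_0}\,(-\nabla^ef_j),\qquad 0\le-\nabla^ef_j=O(s_0^{1-e}/n). \tag{8}$$

Let $i\notin I$. Throughout the window starting at $s$, the bracket in (2) is within $O(1/n)$ of $\bar z_s$. So the slack is at least $\Omega(\delta)-O(1/n)>0$.

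Let $i\in I$, and put $p_{ij}=a_i^\top v_j$. Writing $\mu_i^\circ$ for the slack of $x^\circ$, the slack of $x$ is
$$\delta\mu_i^\circ+(1-\delta)\sum_jp_{ij}(\nabla)f_j .$$
Suppose $p_{ij}\ne0$, with lowest term $\lambda\varepsilon^e$. Then $e\ge1$, because $v_j(0)\in E$. If $\lambda<0$, then (8) gives
$$p_{ij}(\nabla)f_j\ge\big(|\lambda|-O(1/s_0)\big)(-\nabla^ef_j)\ge0 .$$
If $\lambda>0$, then $k_i$ is finite and $e\ge k_i/\rho$. In this case
$$|p_{ij}(\nabla)f_j|=O(s_0^{1-e}/n)=O(\delta T^{-k_i}/L),$$
which is dominated by $\delta\mu_i^\circ$ by Theorem 4.2(b). The second case does not arise for a $0$-root, and the argument then applies to all $s\ge s_0$. ∎

**Lemma D.3.** *With probability at least $1-1/T$, at every stage $\ell$ and for every active $j$, $|\hat r_j-\langle\theta,z_j-z_0\rangle|\le\epsilon_\ell$.*

*Proof.* Put $\lambda=(1-\delta)\zeta\gamma\ell/n$. For $\ell\le s\le2\ell$,
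$$x_s=\tilde x_s+\lambda\sum_{j\text{ active}}\psi_j(s/\ell)(z_j-z_0)+O(\lambda/\ell).$$
The $\psi_j$ have disjoint supports and satisfy (3), and $\sum_s\psi_j(s/\ell)^2=\Theta(\ell)$. So the bias of $\hat r_j$ is $O(1/\ell)$, which is smaller than $\epsilon_\ell/2$.

The weights are chosen before the stage begins. The noise in $\hat r_j$ is therefore conditionally sub-Gaussian with parameter $O(1/(\lambda\sqrt\ell))=O(Ln\ell^{-3/2})$. A union bound over the $O(L)$ estimates completes the proof. ∎

*Proof of Theorem 6.1.* Work on the event of Lemma D.3. Its complement contributes $O(1)$ to the regret. Put $\Delta_j=h(\theta)-\langle\theta,z_j\rangle$.

By (8), $x_s=\bar z_s+O(\delta)$. By tameness, $1-\sum_jf_j(s)=O(e^{-s/n})$. Together with Lemma 4.1, these bound the regret by
$$O(\delta T+n)+T\sum_j\Delta_jf_j(\infty).$$
An optimal vertex stays active until the last stage. There are three kinds of vertices.

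- A vertex braked at the first stage has $f_j(\infty)=O(Ls_0/n)=O(\delta)$.
- A vertex braked at a later stage $\ell$ survived stage $\ell/4$. So $\Delta_j\le\min\{O(1),4\epsilon_{\ell/4}\}=O(\epsilon_\ell^{2/3})=O(Ln^{2/3}/\ell)$. By Lemma D.1, $\Delta_jf_j(\infty)=O(L^2n^{-1/3})$.
- The selected vertex has $\Delta_j\le2\epsilon_{\ell_*}=O(L^{3/2}n^{-1/3})$.

The total is $O(Ln+L^2Tn^{-1/3})$. Since $n\ge T^{3/4}$, this is $O(L^2n)=O(T^{(1+\rho)/2}\log^2T)$. ∎

## E Proofs for Section 7: Rates

In each construction, $w$ is large enough to contain every listed inequality, and each inequality is imposed at every position of the window where it fits. We need a discrete form of the Landau–Kolmogorov inequality.

**Lemma E.1.** *Let $1\le j\le k$ and $g\ge1$ be integers. Every real sequence $q_0,\ldots,q_{kg}$ satisfies*
$$|\nabla^jq_0|\le C_k\big(g^{-j}\max|q|+g^{k-j}\max|\nabla^kq|\big).$$

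*Proof.* Assume $j<k$, as the other case is trivial. Let $P$ be the polynomial of degree below $k$ that interpolates $q_0,\ldots,q_{k-1}$. Newton's formula gives $|q_t-P(t)|\le\binom tk\max|\nabla^kq|$. So at the points $0,g,\ldots,(k-1)g$, we have $|P|\le A:=\max|q|+(kg)^k\max|\nabla^kq|$. Lagrange interpolation at these points gives $|P^{(j)}|=O(Ag^{-j})$ on $[0,kg]$. Finally, $\nabla^jq_0=\nabla^jP(0)$. ∎

### E.1 Proof of Theorem 7.1(a) and (b)

For $\beta=1/2$, take $d=1$ and $\mathcal C=[0,1]^2$. For other $\beta$, write $\beta=(1+\alpha)/(2+\alpha)$, where $\alpha=2j/k$ with integers $1\le j\le k$. Let $Hq_t=(q_t+q_{t+1})/2$. Define $y$ and $q$ as linear functions of the actions by
$$x_t=\big(y_t+\tfrac12H^jq_t,\ q_t\big)\in[-3,3]^2 .$$
Require that $y$ lie in $[0,1]$ and satisfy (1), and that $|H^kq_t|\le y_{t+k}$.

Put $\omega=\theta_1/2+\theta_2$ and $G=\theta_1+|\omega|$. Then $h(\theta)=\max(G,0)$ and
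$$\sum_t\langle\theta,x_t\rangle=\theta_1\sum_ty_t+\omega\sum_tq_t+O(1),\qquad\Big|\sum_tq_t\Big|\le\sum_ty_t+O(1). \tag{9}$$
Let $\delta=T^{-1/(2+\alpha)}$ and $n=\delta T=\delta^{-1-\alpha}=T^\beta$.

**Lower bound.** Take $\theta^\pm=(\pm1,0)$. By (9), the regret is at least $\frac12\sum y_t-O(1)$ under $\theta^-$, and at least $\frac32\sum(1-y_t)-O(1)$ under $\theta^+$. Let $\ell=\lceil\delta^{-\alpha}\rceil$ and $A=\{y_\ell\le\delta\}$. If $\mathbb P_{\theta^-}(A)<1/2$, the regret under $\theta^-$ is $\Omega(\delta T)=\Omega(n)$. Suppose instead that $\mathbb P_{\theta^-}(A)\ge1/2$.

On $A$ we have $|H^kq_t|\le\delta$ for $t\le\ell-k$. Note that $\nabla^e((-1)^tq_t)=2^e(-1)^tH^eq_t$. Apply Lemma E.1 to $(-1)^tq_t$, forward or backward in time, with $g=\lceil\delta^{-1/k}\rceil=o(\ell)$. This gives $|H^jq_t|=O(\delta^{j/k})$ for $t\le\ell-j$.

Hence, on $A$, the squared first coordinates of $x_1,\ldots,x_{\ell+j}$ sum to $O(1)$. Lemma C.2 gives $\mathbb P_{\theta^+}(A)=\Omega(1)$. On $A$, concavity bounds all increments of $y$ after round $\ell$ by $\delta/(\ell-1)$. So $y_t\le1/2$ for $\Omega(\ell/\delta)=\Omega(n)$ rounds, and the regret under $\theta^+$ is $\Omega(n)$.

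The same argument with $q\equiv0$ and $\alpha=2$ proves the lower bound in (a). Constraint (1) has no dead ends, because the last action can always be repeated. Constant polynomials show that $0$ is a $0$-root. So Theorem 6.1 completes (a).

**Upper bound.** Choose $\nu\in(\pi/2,\pi)$ with $\cos(\nu/2)=\delta^{1/k}$. Play
$$y_1=\delta,\qquad y_{t+1}=\min\{1,\ y_t+G_t/n\},\qquad q_t=\sigma_t(y_t-\delta)+(-1)^t+\cos\nu t .$$
Estimates of $\theta$ are computed after rounds $1,2,4,\ldots$ up to $T$. Each takes effect $j+1$ rounds later, which makes the policy causal. The sign $\sigma_t$ is that of the current estimate of $\omega$. The number $G_t$ is the positive part of the smallest upper confidence bound on $G$ in effect so far, starting from $3$.

The operator $H$ annihilates $(-1)^t$ and multiplies $e^{\mathrm i\nu t}$ by $\phi=(1+e^{\mathrm i\nu})/2$, where $|\phi|^k=\delta$. So $|H^kq_t|\le y_{t+k}$. Since $G_t$ is nonnegative and nonincreasing, $y$ satisfies (1). The policy is therefore viable.

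The observations have the form
$$Y_t=\theta_2(-1)^t+\operatorname{Re}\big[(\theta_2+\tfrac12\theta_1\phi^j)e^{\mathrm i\nu t}\big]+r_t+\eta_t,$$
where $r$ is bounded and has total variation $O(L)$ on every path, with $L=\log T$. Estimate the two coefficients by $t^{-1}\sum_{s\le t}(-1)^sY_s$ and $2t^{-1}\sum_{s\le t}e^{-\mathrm i\nu s}Y_s$.

Geometric sums bound the interference between frequencies by $O(1/(t|\phi|))$. Summation by parts bounds the contribution of $r$ by $O(L/t)$. The noise contributes $O(\sqrt{L/t})$ at all updates, with probability at least $1-1/T$. The last bound dominates once $t\ge L\delta^{-\alpha}$. Solving for $\theta$ and projecting onto the real unit ball therefore gives error at most
$$\epsilon_t=C\sqrt{L\delta^{-\alpha}/t}.$$
For smaller $t$ this bound is trivial.

After enlarging $C$, we have $G\le G_t\le(G+\epsilon_t)_+$, and $\sigma_t$ is wrong only if $|\omega|\le\epsilon_t$. By (9), the regret is at most
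$$T\max(G,0)-G\sum_ty_t+O\Big(\delta T+\sum_t\epsilon_t\Big).$$
The last term is $O(\sqrt L\,n)$.

If $G>0$, then $y$ reaches $1$ within $n/G+1$ steps, so $G\sum_t(1-y_t)=O(n)$. If $G\le0$, then $|G|G_t\le\epsilon_t^2$. Hence $|G|y_t\le O(\delta)+n^{-1}\sum_{s\le T}\epsilon_s^2=O(L^2\delta)$. In both cases the regret is $O(L^2n)$. ∎

### E.2 Proof of Theorem 7.1(c)

Write $\rho=k/r$ with integers $1\le k<r$. The action is $x_t=(p_t,y_t,u_t)\in[0,1]^3$. Require that $p$ satisfy (1), and that
$$\nabla u=0,\qquad|\nabla^rp|\le u\le-\nabla^ky .$$
Then $\mathcal Z=[0,1]^2\times\{0\}$.

**Upper bound.** The trajectory $p_t=0$, $y_t=1-(1-1/T)^t$, $u_t=T^{-k}/4$ is feasible for $T$ rounds. By Theorem 4.2(a), the inequalities $u\pm\nabla^rp\ge0$ therefore have order at most $k$. For a constant vector $v\in\mathcal Z$, their polynomials $a_i^\top v$ vanish to order at least $r=k/\rho$. For every other $i\in I$, the polynomial $a_i^\top v$ is nonpositive for small $\varepsilon$. So the origin is a $\rho$-root, and Theorem 6.1 applies.

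**Lower bound.** Take $\theta^\pm=(\pm1,-1,0)/2$ and $\delta=T^{(\rho-1)/2}$. Under $\theta^-$ the regret is at least $\frac12\mathbb E\sum(p_t+y_t)$. If this is at least $\delta T/4$, we are done. Otherwise $\sum(p_t+y_t)\le\delta T$ with probability at least $1/2$.

On that event, $p_t\le2\delta$ for $t\le T/2$. Summing $u\le-\nabla^ky$ against a bump and using (4) gives $u=O(\delta T^{-k})$. Lemma E.1 with $g=\lceil T^\rho\rceil$ then yields
$$p_1\le2\delta,\qquad p_2-p_1=O\big(\delta/g+g^{r-1}\delta T^{-k}\big)=O(\delta T^{-\rho}).$$
These two inequalities concern only the first two actions. By Lemma C.2, they also hold with probability $\Omega(1)$ under $\theta^+$. Concavity then keeps $p_t\le1/2$ for $\Omega(T^\rho/\delta)=\Omega(T^{(1+\rho)/2})$ rounds, each of which costs at least $1/4$.

**Viable policies.** On an infinite feasible trajectory, averaging $u\le-\nabla^ky$ gives $u=0$. Then $p$ is a bounded polynomial sequence, so it is constant. The first action thus fixes $p$ forever, and the regrets under $\theta^+$ and $\theta^-$ sum to at least $T/2$. ∎
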